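\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rd}{\mathrm d}
\DeclareMathOperator{\gelu}{gelu}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Distilling Deep Networks at the Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phuong and Lampert showed that a linear student recovers a linear teacher once it has seen as many soft labels as there are parameters, and conjectured that nonlinear distillation behaves similarly. We prove the statistical part of this conjecture for deep GELU networks of finite width, for almost every teacher and \emph{every} input distribution, discrete ones included. For a fully connected teacher with $p$ parameters and $d$ inputs, any student of the same architecture that fits $n$ exact soft labels has expected risk at most $(p+d)/(n+1)$, whatever the depth. The bound comes from a counting criterion that says which subsets of an arbitrary transfer set force the student to copy the teacher. For convolutional, residual and recurrent networks we prove the same rate up to a logarithmic factor. Hard labels can require quadratically more examples in the first case and exponentially more in the second. The proofs rest on a transcendence property of the Gaussian error function, and the rate fails for ReLU networks.
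\end{abstract}

\section{Introduction}

In 2019, \citet{phuong19} gave a quantitative explanation for the observation of \citet{hinton14} that a classifier learns more easily from another classifier's real-valued outputs than from class labels. For linear models on $\R^d$ and inputs with a density, they proved that $d$ soft labels transfer the teacher perfectly. They hypothesized that the picture persists for nonlinear models, and named this as the main problem left open.

For a deep network of finite width, it is not clear that the parameter count $p$ should still govern the number of examples. It does not do so for hard labels: the VC dimension can be quadratic in $p$, and with shared weights it grows without bound while $p$ stays fixed. Soft labels give equations in place of inequalities, but nonlinear equations can have many solutions. When the inputs have a density, a dimension count in input space removes the unwanted ones. Pixel arrays, bit vectors and token sequences have no density, and for them this argument says nothing.

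In this work, we place no assumption on the inputs and exclude instead a Lebesgue null set of teachers. We study networks with the GELU activation, and all students of the teacher's architecture that minimize the distillation loss. Our main results are: \textbf{1) We give a counting criterion for perfect transfer.} In a fully connected network, a minimal set of inputs that outnumbers the parameters it can see forces the student to copy the teacher on its whole affine hull. \textbf{2) We prove distribution-free risk bounds at the parameter count.} The expected risk is at most $(p+d)/(n+1)$ for fully connected networks. With arbitrary weight sharing the risk is of order $p/n$ up to a logarithm. \textbf{3) We separate soft from hard labels.} The gap in sample complexity can be quadratic for fully connected networks and exponential when layers share weights.

These results concern the information in exact soft labels. We do not prove that gradient descent reaches a global minimum of the loss.

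\section{Related Work}

The analysis of \citet{phuong19} was carried over by \citet{ji20} to networks so wide that they are linear in their parameters. Other work explains distillation by variance reduction or studies generalized linear students \citep{menon21,xie26}. \citet{boix24} develops a PAC theory in which the learner may inspect the teacher's weights.

A second line of work asks whether outputs determine a network. \citet{fefferman94} and \citet{vlacic21} identify tanh networks from the entire input--output map. \citet{sontag02} shows that $2p+1$ \emph{generic} inputs distinguish the members of any analytic family with $p$ parameters. Recent finite-sample results for networks likewise use generic or specially chosen inputs \citep{zhang24,grohs26,sarangi26}. Here the inputs are arbitrary.

For arbitrary distributions, the guarantees we know of that need no bound on the weights go through the VC dimension. With $N$ units and a Pfaffian activation such as GELU, it is at most of order $p^2N^2$, up to logarithms \citep{karpinski97}; see also \citet{kratsios26}. This route cannot lead to $O(p)$, because the VC dimension really does grow with depth and with sequence length \citep{koiran97,koiran98,bartlett19}. Our lower bound for hard labels adapts these constructions, using the tent map as in \citet{telgarsky16}.

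Our tools come from other areas. Lemma~\ref{lem:ax} is a statement of Ax--Schanuel type, proved by the method of \citet{ax71}. A general theory of such statements is developed by \citet{blazquez21}, and \citet{marcotte26} apply Ax's theorem to interpolation by attention networks. The use of linear dependencies among gradients to obtain global uniqueness is borrowed from rigidity theory \citep{connelly05}. Counting zero patterns by B\'ezout's inequality goes back to \citet{heintz83}.

\section{Background: Nonlinear Distillation}\label{sec:setup}

Let $g$ be the standard Gaussian density and $G(t)=\int_0^t g(s)\,ds$, so that $\gelu(t)=t\,(\tfrac12+G(t))$.

A \emph{fully connected network} on $\R^d$ has $L\ge1$ hidden layers of widths $k_1,\dots,k_L\geq1$ and one output, $k_{L+1}=1$. It computes
\[
h^0=x,\qquad z^l=W_lh^{l-1}+b_l,\qquad h^l=\gelu(z^l),\qquad f_\theta(x)=z^{L+1}.
\]
The vector $\theta\in\R^p$ collects all weights and biases. We write $p=q+k_1(d+1)$, where $q$ counts the parameters above the first layer.

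More generally, a \emph{network of size $N$ and degree $\Delta$}, with $N,\Delta\geq1$, computes on input $x$
\begin{equation}\label{eq:net}
z_v=Q_{x,v}\big(\theta,G(z_1),\dots,G(z_{v-1})\big)\quad(v=1,\dots,N+1),\qquad f_\theta(x)=z_{N+1}.
\end{equation}
Here the $Q_{x,v}$ are real polynomials of degree at most $\Delta$, and their coefficients are arbitrary Borel functions of $x$ on a standard Borel space. We call $z_1,\dots,z_N$ the \emph{pre-activations}. A linear layer or a GELU layer raises the degree by one. Skip connections, average pooling and weight sharing do not raise it. Thus convolutional, residual and recurrent GELU networks without normalization layers have degree proportional to their unrolled depth.

The \emph{teacher} is $f_*=f_{\theta_*}$. The \emph{transfer set} $S_n=\{x_1,\dots,x_n\}$ is drawn i.i.d.\ from a distribution $P$, with soft labels $y_i=\sigma(f_*(x_i))$, where $\sigma$ is the sigmoid. The \emph{student} $f_\theta$ has the same architecture and minimizes the cross-entropy to these labels. The global minimizers are exactly the $\theta$ with $f_\theta=f_*$ on $S_n$, and we say that they \emph{fit} $S_n$.

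The \emph{transfer risk} $R(\theta)$ is the probability that $f_\theta(x)$ and $f_*(x)$ predict different classes. We bound the larger quantity
\[
\bar R(S)=\sup\big\{P[f_\theta(x)\ne f_*(x)]:\ \theta\text{ fits }S\big\}.
\]
It covers all minimizers at once, and it counts any difference in the logit as an error.

``Almost every teacher'' refers to Lebesgue measure on $\R^p$. Any given teacher qualifies almost surely after an arbitrarily small Gaussian perturbation. If the input space is countable, one null set serves for all distributions $P$. All exceptional events below are projections of Borel sets, hence universally measurable, so Fubini's theorem applies to them.

\section{Generalization Properties of Nonlinear Distillation}

Section~\ref{sec:what} describes the students that fit a fixed transfer set. Section~\ref{sec:fast} gives the risk bounds, and Section~\ref{sec:hard} compares them with learning from hard labels.

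\subsection{What Do the Soft Labels Determine?}\label{sec:what}

Consider a fully connected network. On a nonempty finite set $T\subset\R^d$, the first layer matters only through its restriction to the affine hull $\aff T$. The number of parameters that $T$ can see is therefore
\[
\rho(T)=q+k_1(1+\dim\aff T).
\]
Call $T$ \emph{crowded} if $|T|>\rho(T)$. Define $\core(S)$ as the affine hull of the union of all inclusion-minimal crowded subsets of $S$. It is empty if there are none. The core depends on the inputs and the architecture, but not on the teacher.

\begin{theorem}[Perfect transfer]\label{thm:core}
Fix a fully connected architecture and any finite set $S\subset\R^d$. For almost every teacher the following holds.
\begin{enumerate}
\item[(a)] If $S$ has a crowded subset, then every student that fits $S$ satisfies, after a permutation of the units within each hidden layer,
\[
W_l=W_l^*,\quad b_l=b_l^*\quad(l\ge2),\qquad W_1x+b_1=W_1^*x+b_1^*\quad(x\in\core(S)).
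\]
In particular, $f_\theta=f_*$ on $\core(S)$.
\item[(b)] If $S$ has no crowded subset, then the gradients $\nabla_\theta f_\theta(x)$, $x\in S$, are linearly independent at $\theta_*$. In particular, none of the labels is determined by the others.
\end{enumerate}
\end{theorem}

So the obvious count is exact. Lattice structure or symmetry of $S$ has no effect beyond the affine dependencies it creates. For example, any $p+1$ points in affinely general position form a minimal crowded set with core $\R^d$, and so determine almost every teacher. Fewer than $p$ points cannot do this, since they leave a continuum of fitting parameters.

\begin{proof}[Proof sketch]
For almost every teacher, a fitting student can be moved analytically along with the teacher so that it keeps fitting. The label equations then become identities between functions of the teacher's parameters. We differentiate them by a formal rule that is exact for polynomials but leaves a remainder $\eta_z$ at each evaluation $G(z)$. On a crowded set the gradients are linearly dependent, so some combination of the identities contains only remainders. The key lemma says that remainders cancel only when their arguments agree up to sign. Hence each of the teacher's pre-activations reappears in the student. An induction from the output layer downwards turns this matching into equality of the weights.
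\end{proof}

The full proof is in Appendix~\ref{app:core}. The same argument shows why we do not consider smaller students: they cannot fit the labels.

\begin{proposition}\label{prop:small}
Let the teacher be fully connected with $N$ hidden units, and let $S$ be finite. Fix any student architecture of the form \eqref{eq:net} with size less than $N$ and fewer than $|S|$ parameters. For almost every teacher, no such student agrees with $f_*$ on $S$.
\end{proposition}

\subsection{How Many Soft Labels Are Needed?}\label{sec:fast}

\begin{theorem}[Risk bound for fully connected networks]\label{thm:mlp}
For every fully connected architecture, every distribution $P$ on $\R^d$ and almost every teacher,
\[
\E\big[\bar R(S_n)\big]\le\frac{p+d}{n+1}\qquad\text{for all }n.
\]
\end{theorem}

The bound involves neither the depth nor the size of the weights, and it needs no margin. If the distribution is spread out, the risk vanishes at a finite sample size.

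\begin{corollary}[Zero risk]\label{cor:zero}
Let $\gamma>0$, and suppose $P(H\cup A)\le1-\gamma$ for every affine hyperplane $H$ and every set $A$ of at most $p$ points. Let $n\ge2(p+d)/\gamma$. For almost every teacher, with probability at least $1-e^{-\gamma n/8}$, every student that fits $S_n$ equals the teacher up to a permutation of hidden units.
\end{corollary}

For instance, the uniform distribution on $\{0,1\}^d$ has $\gamma=1/4$ whenever $p\le2^{d-2}$. Then, with high probability, $8(p+d)$ random bit vectors determine the teacher on all of $\R^d$.

With shared weights, different inputs can share pre-activations, and the architecture can have symmetries other than permutations. The next theorem does not need to classify them.

\begin{theorem}[Risk bound for general networks]\label{thm:general}
Consider any network of size $N$ and degree $\Delta$ with $p$ parameters. For every distribution $P$, almost every teacher, and all $n\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
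\[
\bar R(S_n)\le\frac2n\Big(p\log_2\big(16n^2N^2\Delta\big)+\log_2\frac2\delta\Big).
\]
\end{theorem}

For a recurrent network on sequences of length at most $T$, the dependence on $T$ is therefore logarithmic.

\begin{proof}[Proof sketch]
We count the subsets of $m$ inputs on which a student can agree with the teacher. Go through the student's computation, and ask whether each pre-activation equals one of the teacher's up to sign, and finally whether each output does. A positive answer that does not follow algebraically from earlier ones uses up a degree of freedom. The key lemma implies that this happens at most $p$ times, although the computation contains up to $mN$ transcendental quantities. B\'ezout's inequality then bounds the number of subsets by $(4m^2N^2\Delta)^p$.
\end{proof}

The full proof is in Appendix~\ref{app:general}.

\subsection{Would Hard Labels Do as Well?}\label{sec:hard}

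The bounds above hold under every distribution of teachers that has a density. No comparable guarantee is possible for hard labels.

\begin{theorem}[Lower bound for hard labels]\label{thm:hard}
Consider the fully connected network on $\R^d$ with $L\ge2$ hidden layers of width two, so that $p=2d+6L-1$. For every $n\geq1$ there are a distribution $P$ and a distribution of teachers with a density, under which every learner given $n$ hard labels has expected transfer risk at least
\[
\frac14\min\Big\{1,\frac{dL-1}{2n}\Big\}.
\]
The same holds when layers $2,\dots,L$ share their parameters, so that $p=2d+11$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Combining it with Theorems~\ref{thm:mlp} and~\ref{thm:general} gives the following sample sizes for expected risk $\epsilon<1/4$.

\begin{center}
\begin{tabular}{lcc}
\hline
Architecture & Soft labels & Hard labels\\
\hline
Fully connected, $d=L$ & $O(p/\epsilon)$ & $\Omega(p^2/\epsilon)$\\
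Shared layers, $d=1$, $p=13$ & $O(\log(L/\epsilon)/\epsilon)$ & $\Omega(L/\epsilon)$\\
\hline
\end{tabular}
\end{center}

Appendix~\ref{app:hard} also shows that Theorem~\ref{thm:mlp} is optimal up to an absolute constant for every fully connected architecture, as a bound on the probability of a wrong logit.

\subsection{Proof of Theorem~\ref{thm:mlp}}

Let $D(S)=S\cup\core(S)$. By Theorem~\ref{thm:core}, every fitting student is correct on this set. The following lemma takes the place of strong monotonicity in the linear theory.

\begin{lemma}[Monotone growth in few steps]\label{lem:mono}
If $S\subseteq S'$, then $D(S)\subseteq D(S')$. In any sequence $x_1,x_2,\dots$, at most $p+d$ indices $t$ satisfy $x_t\notin D(S_{t-1})$. Moreover, $|S\setminus\core(S)|\le p$.
\end{lemma}

\begin{proof}
The first claim follows from the definition. Let $r(S)\le p$ be the maximal rank, over $\theta$, of the gradients $\nabla_\theta f_\theta(x)$, $x\in S$. This is the rank function of a matroid, and Lemma~\ref{lem:circuits} shows that its minimal dependent sets are the minimal crowded sets.

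Suppose $x_t\notin D(S_{t-1})$. If $r(S_t)=r(S_{t-1})$, then $x_t$ lies in a minimal dependent subset of $S_t$, so the core grows strictly. The rank can increase at most $p$ times. A nonempty core has dimension between $1$ and $d$, so the core can grow at most $d$ times.

Finally, $S\setminus\core(S)$ contains no minimal dependent set. It is therefore independent and has at most $p$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlp}]
By Theorem~\ref{thm:core} and Fubini's theorem, for almost every teacher we have $\bar R(S_n)\le1-P(D(S_n))$ almost surely. Let $a_t=\Pr[x_{t+1}\notin D(S_t)]$. Lemma~\ref{lem:mono} gives $a_0\ge a_1\ge\cdots$ and $\sum_t a_t\le p+d$. Hence $\E[\bar R(S_n)]\le a_n\le(p+d)/(n+1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Call step $t$ a success if $x_t\notin D(S_{t-1})$ or $\core(S_{t-1})=\R^d$. If the core is not $\R^d$, then $D(S_{t-1})$ is covered by a hyperplane and $p$ points. So each step succeeds with conditional probability at least $\gamma$. If $\core(S_n)\ne\R^d$, there were at most $p+d\le\gamma n/2$ successes. By Chernoff's bound, this has probability at most $e^{-\gamma n/8}$. Now apply Theorem~\ref{thm:core}.
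\end{proof}

\section{Why Do Soft Labels Help?}

\citet{phuong19} attribute the success of linear distillation to data geometry, optimization bias and strong monotonicity. Lemma~\ref{lem:mono} is our counterpart of the last. We now discuss the other two, and one factor that has no linear analogue.

\subsection{Data Geometry}

In Theorem~\ref{thm:core}, the inputs enter only through the number of points in each affine subspace. A deep network thus depends on the same feature of the data as a linear model does, namely its linear dependencies. The nonlinear layers add to the count, but they create no further degenerate configurations.

\subsection{Optimization Bias}

If $\core(S)=\R^d$, all minimizers compute the same function, and the optimizer has nothing to choose. Suppose instead that $\core(S)=\aff S$ is a proper subspace. Let $\Pi$ be the orthogonal projection onto the span of the vectors $(x,1)$, $x\in S$. The gradient of the loss with respect to each row of $[W_1,b_1]$ lies in this span. Assume that the rows are initialized in the span and that gradient descent converges to a global minimum. Then by Theorem~\ref{thm:core} the limit is, up to permutation, the teacher with first layer $[W_1^*,b_1^*]\,\Pi$. This is the projection formula of the linear theory, applied to each first-layer unit.

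\subsection{Transcendence}

Theorem~\ref{thm:mlp} is false for ReLU networks. The proof of Theorem~\ref{thm:hard} builds ReLU networks whose output $u$ takes arbitrary signs on $dL$ points, and by scaling we may assume $|u|>2$ there. Append the map
\[
u\mapsto a\relu\big(b-w\relu(u)\big)+c,
\]
with $(a,b,w,c)$ drawn independently of the other parameters from a small ball around $(-2,1,1,1)$. The logit is $ab+c<0$ if $u<-2$, and $c>0$ if $u>2$. It reveals nothing about the lower layers except the hard label. The lower bound of Theorem~\ref{thm:hard} therefore applies to these teachers even with soft labels.

A ReLU unit can erase its input, whereas a GELU unit always leaves a trace that other units cannot imitate. The trace may be very small. GELU networks approximate the example above arbitrarily well, so no fixed label precision gives our bounds for almost all teachers. For a fixed teacher with $P[f_*(x)=0]=0$, the bounds are stable in a qualitative sense. If $\theta_j$ is a bounded sequence whose loss tends to the minimum, then $\limsup_jR(\theta_j)\le\bar R(S)$. Indeed, the limit of any convergent subsequence fits $S$, and along that subsequence the predicted class is eventually correct wherever the limit has the teacher's nonzero logit.

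\section{Conclusion}

We have shown that for almost every deep GELU teacher, and under any input distribution, the number of exact soft labels needed is governed by the number of parameters. The additional cost of depth, which is unavoidable with hard labels, disappears for fully connected networks and is at most logarithmic with shared weights.

Three questions remain. The first is how many digits of each label are needed for a well-conditioned teacher. The second is when gradient descent finds a fitting student; hardness results for worst-case ReLU networks \citep{daniely21} suggest that this needs further assumptions. The third is whether the results extend to sigmoid units, the tanh approximation of GELU, and softmax attention. There the addition law of the exponential creates cancellations that have no counterpart in Lemma~\ref{lem:ax}.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

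We regard all quantities in a network as analytic functions of $\theta\in\R^p$, and write $F_x(\theta)=f_\theta(x)$ and $F_T=(F_x)_{x\in T}$. Given a base point $\theta_*$, let $K$ be the field of fractions of the real-analytic germs at $\theta_*$. The partial derivatives $\partial_1,\dots,\partial_p$ act on $K$, and their common kernel is $\R$.

Let $\Omega$ be the space of K\"ahler differentials of $K$ over $\R$. It is the $K$-vector space generated by symbols $\rd u$, $u\in K$, subject only to $\R$-linearity and the product rule. We use three standard facts \citep[see][Chapter~16]{eisenbud95}.
\begin{itemize}
\item Elements of $K$ are algebraically independent over $\R$ if and only if their differentials are linearly independent over $K$.
\item Each $\partial_j$ defines a $K$-linear functional on $\Omega$ by $\rd u\mapsto\partial_ju$.
\item The map $\rd$ extends to $\Omega\to\Lambda^2_K\Omega$ by $\rd(u\,\rd v)=\rd u\wedge\rd v$.
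\end{itemize}
In $\Omega$ the chain rule holds for polynomials but not for $G$. For an analytic germ $z$, the remainder is
\[
\eta_z=\rd G(z)-g(z)\,\rd z.
\]
It is annihilated by every $\partial_j$. Also $\eta_{-z}=-\eta_z$, and $\eta_z=0$ if $z$ is constant.

\section{Properties of the Error Function}

\begin{lemma}[Independence]\label{lem:ax}
Let $z_1,\dots,z_m$ be nonconstant analytic germs with $z_a\ne\pm z_b$ for $a\ne b$. Then
\begin{enumerate}
\item[(a)] $\eta_{z_1},\dots,\eta_{z_m}$ are linearly independent over $K$;
\item[(b)] $\trdeg_\R\R\big(\theta,z_1,\dots,z_m,G(z_1),\dots,G(z_m)\big)\ge p+m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an analytic germ $u$, put $\omega_u=e^{-u}\rd e^u-\rd u$. This is additive in $u$. If $\omega_u=0$, then $u$ and $e^u$ are algebraically dependent. This forces $u$ to be constant, since no nonzero polynomial in $(t,e^t)$ vanishes on an interval.

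Write $g_a=g(z_a)$ and $G_a=G(z_a)$, and define
\[
\alpha_a=\omega_{-z_a^2/2}=\frac{\rd g_a}{g_a}+z_a\,\rd z_a\ne0,\qquad \beta_a=\eta_{z_a}-G_a\alpha_a.
\]
Then $\rd\alpha_a=0$, and
\begin{equation}\label{eq:mc}
\rd\beta_a=-g_a\,\alpha_a\wedge\rd z_a+\alpha_a\wedge\rd G_a=\alpha_a\wedge\beta_a.
\end{equation}
Let $H$ be the real span of all $\alpha_a$ and $\beta_a$, and let $H_0$ be the real span of the $\alpha_a$. Every $\partial_j$ annihilates $H$.

\emph{Step 1: elements of $H$ that are independent over $\R$ are independent over $K$.}
Otherwise take a relation $\sum_ic_ih_i=0$ among them with minimal support and one coefficient equal to $1$. Apply $\rd$ and contract with $\partial_j$. By \eqref{eq:mc}, the terms $c_i\,\rd h_i$ contribute nothing, so $\sum_i(\partial_jc_i)h_i=0$. This relation has smaller support and is therefore trivial. Hence all $c_i$ are real, a contradiction. In particular, $\Lambda^2_\R H$ embeds in $\Lambda^2_K\Omega$.

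\emph{Step 2: reduction to a single $\alpha$.}
We claim that the space $\mathcal C=\{c\in\R^m:\sum_ac_a\beta_a\in H_0\}$ is zero. Suppose not, and take a nonzero $c\in\mathcal C$ with minimal support, say $\{1,\dots,r\}$. Applying $\rd$ gives $\sum_ac_a\,\alpha_a\wedge\beta_a=0$ in $\Lambda^2_\R H$. Contracting with a real linear functional $\psi$ on $H$ gives
\begin{equation}\label{eq:contract}
\sum_ac_a\psi(\alpha_a)\beta_a=\sum_ac_a\psi(\beta_a)\alpha_a.
\end{equation}
So the vector with entries $c_a(\psi(\alpha_a)-\psi(\alpha_1))$ lies in $\mathcal C$, and it vanishes by minimality. As $\psi$ was arbitrary, $\alpha_1=\dots=\alpha_r=:\alpha$. Choosing $\psi(\alpha)=1$ in \eqref{eq:contract}, we obtain
\begin{equation}\label{eq:single}
\sum_{a\le r}c_a\beta_a=c_0\alpha\qquad\text{for some }c_0\in\R.
\end{equation}
Put $z=z_1$. The equality $\alpha_a=\alpha_1$ means that $z_a^2=z^2+\kappa_a$ for a constant $\kappa_a$. For $2\le a\le r$ we have $\kappa_a\ne0$, because $z_a\ne\pm z$.

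\emph{Step 3: a differential equation without algebraic solutions.}
Let $Y=c_0+\sum_{a\le r}c_aG_a$ and $y=Y/g_1$. Equation \eqref{eq:single} reads $\rd Y-Y\alpha=\sum_ac_ag_a\,\rd z_a$. Divide by $g_1$, and use $g_a=e^{-\kappa_a/2}g_1$ and $z_a\rd z_a=z\,\rd z$. This gives
\begin{equation}\label{eq:ode}
\rd y=\Big(zy+c_1+\sum_{a=2}^rc_ae^{-\kappa_a/2}\frac z{z_a}\Big)\rd z.
\end{equation}
Thus $y$ is algebraic over the rational function field $\R(z)$. The derivation $\rd/\rd z$ extends uniquely to the finite extension $\R(z,z_2,\dots,z_r,y)$, and it commutes with the trace to $\R(z)$. For $a\ge2$ the element $z/z_a$ has trace zero, since $z^2+\kappa_a$ is not a square in $\R(z)$. By \eqref{eq:ode}, the normalized trace $\bar y\in\R(z)$ of $y$ therefore satisfies
\[
\bar y'-z\bar y=c_1\ne0.
\]
A complex pole of $\bar y$ would produce a pole on the left, so $\bar y$ is a polynomial. Then the left side is either zero or of positive degree. This contradiction shows that $\mathcal C=0$.

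\emph{Step 4: conclusion.}
The $\beta_a$, together with a basis of $H_0$, are independent over $\R$, and hence over $K$. Since $\eta_{z_a}=\beta_a+G_a\alpha_a$, part (a) follows. Applying the $\partial_j$ shows that the $\eta_{z_a}$ remain independent together with $\rd\theta_1,\dots,\rd\theta_p$. These $p+m$ forms lie in the span of the differentials of the generators in (b), which proves (b).
\end{proof}

We also need a chain rule with remainders. In a network \eqref{eq:net}, replace each $G(z_v)$ by $G(z_v)+t_v$, and let $B_v(x)$ be the derivative of the output with respect to $t_v$ at $t=0$. For every analytic germ $\varphi$ with values in the network's parameter space,
\begin{equation}\label{eq:chain}
\rd(F_x\circ\varphi)=\sum_j(\partial_jF_x\circ\varphi)\,\rd\varphi_j+\sum_{v=1}^N(B_v(x)\circ\varphi)\,\eta_{z_v(x)\circ\varphi}.
\end{equation}
Indeed, $\rd G(z)=g(z)\rd z+\eta_z$. So the K\"ahler differentials obey the same linear recursion in $v$ as the ordinary differentials of the perturbed network, with $\eta_{z_v(x)\circ\varphi}$ in the place of $dt_v$.

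\section{Typical Teachers}

The next lemma is an analytic version of an argument from rigidity theory \citep{connelly05}.

\begin{lemma}[Students move with the teacher]\label{lem:move}
Let $F:\R^p\to\R^m$ be analytic. For almost every $\theta_*$ and every $\theta'$ with $F(\theta')=F(\theta_*)$, there is a germ $\varphi$ of an analytic diffeomorphism with $\varphi(\theta_*)=\theta'$ and $F\circ\varphi=F$.
\end{lemma}

\begin{proof}
Let $r$ be the maximal rank of the Jacobian of $F$. If $r=0$, take a translation. Otherwise let $U$ be the open set where the rank is $r$. Its complement is null. By the constant rank theorem, $U$ is a countable union of open sets $U_a$, on each of which $F$ is a submersion onto an embedded $r$-dimensional analytic manifold $M_a$.

Two kinds of sets have $r$-dimensional Hausdorff measure zero. The first is $F(\R^p\setminus U)$, by Sard's theorem in the form of \citet[Theorem~3.4.3]{federer69}. The second is the set of points of $M_a\cap M_b$ at which the germs of $M_a$ and $M_b$ differ. Near such a point, the analytic equations of $M_b$ do not vanish identically on $M_a$, since the two manifolds have equal dimension. So the intersection is locally null in $M_a$, and countably many such neighborhoods suffice.

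Preimages of null sets under submersions are null. Hence for almost every $\theta_*$, the value $F(\theta_*)$ avoids all these sets. Then $\theta_*\in U_a$ and $\theta'\in U_b$ for some $a,b$, and near both points $F$ is a submersion onto the same germ of a manifold. The local normal form of a submersion provides $\varphi$.
\end{proof}

Such a $\varphi$ is an open map. Consequently, a nonzero analytic function on $\R^p$ stays nonzero after composition with $\varphi$.

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

In this section the network is fully connected, and $v=(l,j)$ ranges over the hidden units. Let $T$ be a finite set of inputs.

\begin{lemma}[Distinct features]\label{lem:features}
\leavevmode
\begin{enumerate}
\item[(a)] The functions $z_v(x)$, indexed by hidden units $v$ and $x\in T$, are nonconstant and pairwise distinct up to sign.
\item[(b)] The coordinates of $\theta$ and the functions $G(z_v(x))$ are algebraically independent over $\R$.
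\item[(c)] For $1\le l\le L$, the vectors $(1,h^l(x))$ at any $k_l+1$ distinct inputs are linearly independent over $K$.
\item[(d)] None of the functions $\partial f/\partial z_v(x)$ and $B_v(x)$ is identically zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The derivative of $z_v(x)$ with respect to the bias of $v$ is $1$. That of $z_{v'}(x')$ is $0$ if $v'\ne v$ lies in the same or a lower layer. It remains to exclude $z_v(x)=z_v(x')$ for $x\ne x'$. Since $\gelu$ is nonconstant, one can choose parameters layer by layer that keep the two inputs apart.

(b) These functions generate a field that contains every $z_v(x)$. Apply Lemma~\ref{lem:ax}(b).

(c) We have $h^l_j(x)=z(\frac12+G(z))$, where $z=z^l_j(x)$ is a nonzero element of the field generated by $\theta$ and the lower layers. By (b), the $h^l_j(x)$ are algebraically independent, so the determinant is nonzero.

(d) We have $B_v=z_v\,\partial f/\partial h_v$. Both functions are positive when all weights are positive and the biases are so large that all pre-activations are positive.
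\end{proof}

Call a set of inputs \emph{dependent} if the vectors $\nabla F_x$ are linearly dependent over $K$. This is a condition on minors vanishing identically, so it does not depend on the base point. A \emph{circuit} is a minimal dependent set. A hat denotes composition with $\varphi$, so that hatted quantities belong to the student.

\begin{lemma}[Matching]\label{lem:match}
Let $C$ be a circuit, and let $\varphi$ be a germ of an analytic diffeomorphism with $F_C\circ\varphi=F_C$. Then there is a bijection between the families $(z_v(x))_{v,\,x\in C}$ and $(\hat z_v(x))_{v,\,x\in C}$ under which partners agree up to sign.
\end{lemma}

\begin{proof}
Choose $\lambda_x\in K$, all nonzero, with $\sum_{x\in C}\lambda_x\nabla F_x=0$. Since $\nabla F_x=(D\varphi)^\top(\nabla F_x\circ\varphi)$ and $D\varphi$ is invertible, also $\sum_x\lambda_x(\nabla F_x\circ\varphi)=0$. Expand $\sum_x\lambda_x\,\rd F_x$ by \eqref{eq:chain}, once with the identity map and once with $\varphi$. The gradient terms cancel, and we are left with
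\begin{equation}\label{eq:match}
\sum_{x\in C}\sum_v\lambda_xB_v(x)\,\eta_{z_v(x)}=\sum_{x\in C}\sum_v\lambda_x\hat B_v(x)\,\eta_{\hat z_v(x)}.
\end{equation}
By Lemma~\ref{lem:features}(a,d), on each side the coefficients are nonzero and the arguments are nonconstant and distinct up to sign. By Lemma~\ref{lem:ax}(a), each argument on one side must occur, up to sign, on the other.
\end{proof}

\begin{lemma}[Circuits]\label{lem:circuits}
The circuits are exactly the minimal crowded sets. Every circuit $C$ has $|C|=\rho(C)+1\ge k_l+3$ for $1\le l\le L$.
\end{lemma}

\begin{proof}
The map $F_T$ depends on $\theta$ only through the upper-layer parameters and the vectors $W_1x+b_1$, $x\in T$. These form a linear map $A_T$ of rank $\rho(T)$. So every crowded set is dependent.

Conversely, let $C$ be a circuit with coefficients $\lambda_x$ as above. Look at the coordinates of $\sum_x\lambda_x\nabla F_x=0$ that belong to the bias and incoming weights of one unit in layer $l+1$. They give a relation among the vectors $(1,h^l(x))$ with nonzero coefficients. By Lemma~\ref{lem:features}(c), $|C|\ge k_l+2$.

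Almost every $\theta_*$ now has three properties: Lemma~\ref{lem:move} applies to $F_C$, the Jacobian of $F_C$ has its maximal rank $|C|-1$, and the vectors $(1,h^l(x))$, $x\in C$, span $\R^{k_l+1}$ for each $l\geq1$. Fix such a point, and consider the fiber of $F_C$ through it. By Lemma~\ref{lem:match}, each $z_v(x)$ with $x\in C$ takes finitely many values on the fiber, so it is constant on the fiber near $\theta_*$. By the spanning property, the upper-layer parameters are then constant there as well. Hence near $\theta_*$ the fibers of $F_C$ and $A_C$ coincide. Comparing codimensions gives $|C|-1=\rho(C)$.

Thus circuits are crowded and crowded sets are dependent, which proves the first claim. Finally, $\rho(C)\ge q+1\ge k_l+2$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
In the setting of Lemma~\ref{lem:match}, the student's hidden units can be permuted within layers so that $\hat W_l=W_l$ and $\hat b_l=b_l$ for $l\ge2$, and $\hat z^1(x)=z^1(x)$ for $x\in C$.
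\end{lemma}

\begin{proof}
We descend from $l=L$ to $l=1$. Assume that $\hat z^r(x)=z^r(x)$ for all $r>l$ and $x\in C$. For $l=L$ this is the hypothesis $F_C\circ\varphi=F_C$. We show that after permuting layer $l$, the parameters of layer $l+1$ agree and $\hat z^l=z^l$ on $C$. Abbreviate $W=W_{l+1}$ and $b=b_{l+1}$. By assumption,
\begin{equation}\label{eq:layer}
Wh^l(x)+b=\hat W\hat h^l(x)+\hat b\qquad(x\in C).
\end{equation}
The bijection of Lemma~\ref{lem:match} is the identity above layer $l$. It therefore pairs the teacher's layers $1,\dots,l$ with the student's layers $1,\dots,l$.

Let $K_C$ be the field generated over $\R$ by $\theta$ and all $G(z_v(x))$, $x\in C$. It contains the student's activations on $C$, because
\begin{equation}\label{eq:flip}
\gelu(\pm z)=\pm z/2+zG(z).
\end{equation}
It also contains the entries of $\hat W$ and $\hat b$, since by Lemma~\ref{lem:features}(c) they form the unique solution of the linear system \eqref{eq:layer}.

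\emph{Weights.} Fix a unit $j$ of layer $l$ and an input $x_0\in C$, and put $\zeta=z^l_j(x_0)\neq0$. By Lemma~\ref{lem:features}(b), $K_C$ is a rational function field in its generators. Let $\mathcal D$ be the formal partial derivative with respect to the generator $G(\zeta)$. It annihilates $\theta$ and all of the teacher's pre-activations in layers $1,\dots,l$. By \eqref{eq:flip}, it annihilates the activations of both networks in these layers, with two exceptions. These are $h^l_j(x_0)$ and its partner in the student, which belongs to some input $x_1$. Both are sent to $\zeta$.

Apply $\mathcal D$ to \eqref{eq:layer}. For $x\notin\{x_0,x_1\}$ we get $(\mathcal D\hat W)\hat h^l(x)+\mathcal D\hat b=0$. There are at least $k_l+1$ such inputs by Lemma~\ref{lem:circuits}, so $\mathcal D\hat W=0$ and $\mathcal D\hat b=0$. At $x=x_0$ we then get
\[
\zeta\,We_j=\hat W\,\mathcal D\hat h^l(x_0).
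\]
The left side is nonzero. So the partner is a unit $j'$ of layer $l$ at the same input $x_0$, and $\hat We_{j'}=We_j$. The columns of $\hat W$ are distinct because $\varphi$ is a diffeomorphism. Thus $j'$ does not depend on $x_0$, and $j\mapsto j'$ is a permutation. After applying it, $\hat W=W$ and $\hat z^l_j(x)=\pm z^l_j(x)$ for all $j$ and $x\in C$.

\emph{Signs and biases.} Let $s_j(x)=1$ if this sign is negative and $s_j(x)=0$ otherwise. By \eqref{eq:flip}, $\hat h^l_j(x)=h^l_j(x)-s_j(x)z^l_j(x)$. The first row of \eqref{eq:layer} becomes
\[
(\hat b-b)_1=\sum_jW_{1j}\,s_j(x)\,z^l_j(x)\qquad(x\in C).
\]
Subtract these identities for two inputs $x\ne x'$, and differentiate with respect to the coordinate $W_{1j}$, on which $z^l$ does not depend. We find $s_j(x)z^l_j(x)=s_j(x')z^l_j(x')$. By Lemma~\ref{lem:features}(a), this forces $s_j(x)=s_j(x')=0$. Hence $\hat z^l=z^l$ on $C$, and \eqref{eq:layer} gives $\hat b=b$.
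\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
(a) Almost every $\theta_*$ has pairwise distinct entries and satisfies Lemma~\ref{lem:move} for $F_S$. Let $\theta'$ fit $S$, and take the corresponding $\varphi$. For each minimal crowded $C\subseteq S$, apply Lemma~\ref{lem:rigid} and evaluate at $\theta_*$. This gives a permutation of hidden units after which $\theta'$ has the teacher's upper layers, and the teacher's first-layer pre-activations on $C$. Since the entries of $\theta_*$ are distinct, equality of $W_{L+1},W_L,\dots,W_2$ determines the permutations of layers $L,L-1,\dots,1$ in turn. So the permutation is the same for all $C$. The two first layers are affine maps that agree on the union of these sets, and hence on $\core(S)$.

(b) By Lemma~\ref{lem:circuits}, $S$ is independent. Some $|S|\times|S|$ minor of the Jacobian of $F_S$ is thus a nonzero analytic function, and it is nonzero almost everywhere. At such a point $F_S$ is a submersion, so each label can be varied while the others stay fixed.
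\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $F'_x$ denote the student's outputs. The analytic set $\{(\theta,\theta'):F_S(\theta)=F'_S(\theta')\}$ is a countable union of analytic manifolds. Suppose that its projection to $\theta$ has positive measure. By Sard's theorem the projection is a submersion at some point of one of them. This yields an analytic germ $\varphi$ with $F'_S\circ\varphi=F_S$.

The student has fewer than $|S|$ parameters, so $\sum_x\lambda_x(\nabla F'_x\circ\varphi)=0$ for some nonzero $\lambda\in K^S$. The ordinary chain rule gives $\sum_x\lambda_x\nabla F_x=0$. Hence \eqref{eq:match} holds with $C$ the support of $\lambda$, and with the student's units on the right. The left side has $N|C|$ terms with nonzero coefficients and arguments that are distinct up to sign. The right side has fewer terms. This contradicts Lemma~\ref{lem:ax}(a).
\end{proof}

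\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{lemma}[Agreement patterns]\label{lem:count}
Fix inputs $x_1,\dots,x_m$. For almost every teacher, there are at most $(4m^2N^2\Delta)^p$ distinct sets of the form $\{i:f_\theta(x_i)=f_*(x_i)\}$ with $\theta\in\R^p$.
\end{lemma}

\begin{proof}
Write $F_i=F_{x_i}$, and let $\theta_*$ satisfy Lemma~\ref{lem:move} for each of the maps $(F_i)_{i\in I}$, $I\subseteq\{1,\dots,m\}$. If a student has agreement set $I$, the lemma gives a germ $\varphi$ with $F_i\circ\varphi=F_i$ for $i\in I$. For $i\notin I$ the two sides differ at $\theta_*$. So it suffices to count the sets $\{i:F_i\circ\varphi=F_i\}$, as $\varphi$ ranges over germs of analytic diffeomorphisms at $\theta_*$.

\emph{Setup.} List all pre-activations on the $m$ inputs in the order of computation. Delete those that are constant or equal, up to sign, to an earlier one. Call the rest $Z_1,\dots,Z_M$, where $M\le mN$. Since $G$ is odd, there are real polynomials $Q_a$ and $R_i$ of degree at most $\Delta$ with
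\[
Z_a=Q_a\big(\theta,G(Z_1),\dots,G(Z_{a-1})\big),\qquad F_i=R_i\big(\theta,G(Z_1),\dots,G(Z_M)\big).
\]
The field $K_0=\R(\theta,G(Z_1),\dots,G(Z_M))$ contains all $Z_a$ and $F_i$, and it has transcendence degree at most $p+M$. Varieties below are defined over the algebraic closure of $K_0$, taken inside a fixed algebraic closure of $K$. None of this depends on $\varphi$.

\emph{Tests.} Given $\varphi$, we maintain a point $\xi$ with coordinates in $K$, and an irreducible affine variety $V$ that contains it. Initially $\xi=\varphi$ and $V=\mathbb A^p$. A \emph{test} is a polynomial $u$ over $K_0$ of degree at most $\Delta$, and it \emph{passes} if $u(\xi)=0$. If it passes although $u$ does not vanish identically on $V$, we call it a \emph{surprise}. In that case we replace $V$ by an irreducible component of $V\cap\{u=0\}$ that contains $\xi$. This lowers $\dim V$ by one.

For $a=1,\dots,M$, run the $2M$ tests $Q_a-\varepsilon Z_b$, with $b\le M$ and $\varepsilon=\pm1$. Here $Z_b\in K_0$ is a coefficient, so the test asks whether $Z_a\circ\varphi=\varepsilon Z_b$. Then append the coordinate $G(Z_a\circ\varphi)$ to $\xi$. If one of the tests passed, replace $V$ by $V\times\{\varepsilon G(Z_b)\}$. Otherwise call $a$ \emph{fresh}, and replace $V$ by $V\times\mathbb A^1$. After the last index, run the $m$ tests $R_i-F_i$, which ask whether $F_i\circ\varphi=F_i$. In total there are $\tau=2M^2+m$ tests.

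\emph{There are at most $p$ surprises.} Suppose there are $s$ surprises and $t$ fresh indices. At the end, $\dim V=p+t-s$. The germs $Z_1,\dots,Z_M$, together with the germs $Z_a\circ\varphi$ for fresh $a$, are nonconstant and distinct up to sign. They lie in $K_0(\xi)$, and so do their images under $G$. Lemma~\ref{lem:ax}(b) gives $\trdeg_\R K_0(\xi)\ge p+M+t$. Therefore
\[
p+t-s=\dim V\ge\trdeg_{K_0}K_0(\xi)\ge t,
\]
and $s\le p$.

\emph{Counting.} A test that is not a surprise passes exactly when it vanishes on the current $V$. So the positions of the surprises, and the components chosen there, determine all outcomes.

Fix $s$ positions, and consider the sum of $\deg V$ over all histories with these positions, up to a given test. It starts at $1$. Taking a product with a point or a line does not change it. A surprise multiplies it by at most $\Delta$, because the degrees of the components of $V\cap\{u=0\}$ sum to at most $\Delta\deg V$ by B\'ezout's inequality \citep{heintz83}. Hence there are at most $\Delta^s$ such histories. The number of outcomes is at most
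\[
\sum_{s=0}^p\binom\tau s\Delta^s\le(1+\tau\Delta)^p\le(4m^2N^2\Delta)^p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We use the double-sampling bound \citep{blumer89}. Suppose that a family of sets has at most $J$ distinct traces on $P^{2n}$-almost every sample of size $2n$, and that $n\epsilon\ge8$. Then, with probability at least $1-2J\,2^{-n\epsilon/2}$, a sample of size $n$ meets every member of measure greater than $\epsilon$.

Apply this to the sets $\{x:f_\theta(x)\ne f_*(x)\}$. By Lemma~\ref{lem:count} and Fubini's theorem, for almost every teacher we may take $J=(16n^2N^2\Delta)^p$, for all $n$. The choice $\epsilon=\frac2n\log_2(2J/\delta)$ satisfies $n\epsilon\ge8$ and gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
Let $\Lambda(u)=2\relu(u)-4\relu(u-\frac12)$ be the tent map, and let $\Lambda^s$ be its $s$-th iterate. The function $\Lambda^L(w^\top x)-\frac12$ is a ReLU network with $L$ hidden layers of width two, in which layers $2,\dots,L$ are identical.

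Take $w\in(0,1)^d$ and the $m=dL$ inputs $2^{-s}e_j$, with $0\le s<L$ and $1\le j\le d$. On the input $2^{-s}e_j$ the first $s$ iterations only double their argument, so the output is $\Lambda^{L-s}(w_j)-\frac12$. The tent map sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. By choosing preimages, we can therefore realize all $2^m$ sign patterns with nonzero outputs.

Now multiply the first-layer weights and all biases by $\mu$, and use GELU units. Since $\gelu(\mu t)/\mu\to\relu(t)$ uniformly as $\mu\to\infty$, the signs are unchanged for large $\mu$. By continuity, each pattern is realized on an open ball of parameters, in either architecture. Draw a pattern uniformly, and then a teacher uniformly from its ball. This distribution has a density, and under it the $m$ hard labels are independent fair bits.

Let $\gamma=\min\{1,(m-1)/(2n)\}$. Let $P$ give mass $\gamma/(m-1)$ to each of $m-1$ points, and the remaining mass to the last one. Each of the $m-1$ points is absent from the sample with probability at least $1-n\gamma/(m-1)\ge\frac12$. On an absent point, any learner errs with probability $\frac12$. The expected risk is thus at least $\gamma/4$.
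\end{proof}

The same argument shows that Theorem~\ref{thm:mlp} is tight. In any fully connected architecture, take $m=p$ points in affinely general position. They have no crowded subset, so by Theorem~\ref{thm:core}(b) their logits form local coordinates on parameter space. Choose a distribution of teachers, with a density, under which these logits are independent and uniform on short intervals. Even with soft labels, a learner then almost surely misses the logit of every absent point. Under the distribution $P$ above, its logit is wrong with probability at least $\frac12\min\{1,(p-1)/(2n)\}$.

\end{document}
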